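# On the complexity of multistage stochastic programming in two dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential decision problems driven by an arbitrarily correlated process that can only be accessed through a simulator. When the stages are independent and the controlled state has fixed dimension, a number of samples polynomial in the horizon $T$ and the inverse accuracy $1/\varepsilon$ is enough. We prove that this fails under general correlations, already in dimension two. Approximating a linear program with two variables per stage to within $\varepsilon T$ requires $(T/\log(1/\varepsilon))^{\Omega(\log(1/\varepsilon))}$ simulations. Online packing with two resources requires $\exp(\Omega(\log^2(1/\varepsilon)))$ simulations, so every policy with a polynomial simulation budget loses $T^{1-o(1)}$ against the best online policy. Finally, three controlled states suffice to rule out a fully polynomial scheme for planning with exogenous noise. The bounds are unconditional and hold for all adaptive algorithms.

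## 1 Introduction

In a multistage stochastic program, a decision maker observes signals $X_1,\dots,X_T$ and acts after each of them. The actions affect the rewards and the later constraints, but not the signals. We write $\mathrm{OPT}$ for the largest expected reward of a non-anticipative policy. In revenue management, for example, the signals describe demand and the controlled state is the number of seats left on a few flights. Demand may depend on its entire past, and its law is often available only through a generative model. The *sample complexity* is the number of calls to this model needed to approximate $\mathrm{OPT}$, or to act almost optimally.

Shapiro and Nemirovski [SN05, Sha06] argued that such problems become intractable as $T$ grows. Their evidence is that the known sample bounds for scenario trees are exponential in $T$, which does not exclude better algorithms. The hardness results of [DS06, HKW16] concern computation, and rely on very high accuracy or on decision-dependent probabilities. The exponential sampling lower bound of [KMN02] uses exponentially many controlled states.

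Several positive results point the other way:

- Polynomial schemes exist for classes of programs with fixed $T$ [SS12].
- With independent stages and a state of fixed dimension, dual dynamic programming is polynomial in the horizon [Lan22, ZS22, Lec26].
- Under arbitrary correlations, optimal stopping can be solved in polynomial time at every fixed accuracy [GC18].
- For online packing with normalized data and sparse columns, [CCG25] obtain a loss of $\varepsilon T$ with $\exp(\mathrm{poly}(1/\varepsilon))$ simulations per decision.

This leaves a basic question: *if the controlled state has fixed dimension, do $\mathrm{poly}(T,1/\varepsilon)$ simulations suffice under arbitrary correlations?* To our knowledge, no superpolynomial lower bound was known in this regime. We answer the question negatively in three settings.

- For linear programs with two bounded variables per stage, the exponent of $T$ must grow at least like $\log(1/\varepsilon)$ (Theorem 1). This also excludes every bound of the form $F(\varepsilon)\,\mathrm{poly}(T)$.
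- For online packing with two resources, the dependence on $1/\varepsilon$ in [CCG25] cannot be made polynomial (Theorem 2).
- For planning with three controlled states and three actions, there is no fully polynomial scheme (Theorem 3).

Section 2 states the results. Section 3 constructs a betting problem whose value depends on a hidden bit, and Section 4 shows that this bit is expensive to learn. The appendices embed the betting problem in each of the three settings.

## 2 Lower bounds

All signals have finite support, and the data of stage $t$ are functions of $(X_1,\dots,X_t)$. A *simulator call* takes any history of positive probability. It returns an independent complete scenario, with all its data, drawn conditionally on that history. Calls may be chosen adaptively, and computation is free.

**Definition 1.** A randomized algorithm is *$\varepsilon$-accurate* on a class of instances if it is one of the following:

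- an *estimator* which, on every instance, returns a number within $\varepsilon T$ of $\mathrm{OPT}$ with probability at least $2/3$;
- a *planner* which, on every instance, takes feasible decisions online with expected reward at least $\mathrm{OPT}-\varepsilon T$.

Its sample complexity $N$ is its largest possible number of calls. For a planner, calls are counted over the whole episode.

In the statements below, $c$, $C$ and $\varepsilon_0$ are positive universal constants.

### 2.1 First lower bound

Let $\mathcal L_T$ be the class of programs

$$
\max\ \mathbb E\sum_{t=1}^T\langle g_t,z_t\rangle
\qquad\text{subject to}\qquad
z_t\in[0,1]^2,\quad A_tz_t\le h_t+A'_tz_{t-1},
$$

where $z_0=0$ and $z_t$ is chosen after observing $X_t$. We require that $g_t\in[0,1]^2$, and that $A_t$, $A'_t$ and $h_t$ have at most two rows, with entries in $[0,2]$. The decision $z_t=0$ is therefore always feasible.

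**Theorem 1.** *Let $\varepsilon\le\varepsilon_0$ and $T\ge C\log(1/\varepsilon)$. Every $\varepsilon$-accurate algorithm on $\mathcal L_T$ satisfies*

$$
N\ \ge\ \left(\frac{T}{\log(1/\varepsilon)}\right)^{c\log(1/\varepsilon)} .
$$

**Remark 1.** Even an absolute error of $T^{0.99}$ requires $T^{\Omega(\log T)}$ calls. In our instances the signals are independent and their law is known. The only unknown is one binary reward coefficient, viewed as a function of the history.

### 2.2 Lower bound for online packing

Let $\mathcal P_T$ be the following class. There are two resources with known budgets. At stage $t$, a request shows its reward in $[0,1]$ and its consumption vector in $\{0,\frac12,1\}^2$. It must be accepted or rejected immediately, and the budgets may never be exceeded.

**Theorem 2.** *Let $\varepsilon\le\varepsilon_0$ and $T\ge1/\varepsilon$. Every $\varepsilon$-accurate algorithm on $\mathcal P_T$ satisfies*

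$$
N\ \ge\ \exp\big(c\log^2(1/\varepsilon)\big).
$$

*The same holds if requests may be accepted fractionally.*

**Polynomial budgets give almost linear loss.** Fix $k>0$ and take $\varepsilon=\exp(-\sqrt{2k\log T/c})$. For large $T$, every planner making at most $T^k$ calls loses at least

$$
T\exp\big(-\sqrt{2k\log T/c}\,\big)=T^{1-o(1)}
$$

on some instance. The sublinear loss of [CCG25] thus cannot be improved to $T^{1-\alpha}$, for any $\alpha>0$, at polynomial cost. In contrast, i.i.d. requests of finitely many types allow a loss bounded in $T$ [VB21].

### 2.3 Lower bound for three controlled states

Let $\mathcal M_T$ be the class of problems with three controlled states and three actions. The next state is a known function of the stage, the current state, the action and the next signal. The reward lies in $[0,1]$ and depends on the current state and the history of signals.

**Theorem 3.** *Let $\varepsilon\le\varepsilon_0$ and $T\ge C\log(1/\varepsilon)$. Every $\varepsilon$-accurate algorithm on $\mathcal M_T$ satisfies*

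$$
N\ \ge\ \left(\log\frac{T}{\log(1/\varepsilon)}\right)^{c\log(1/\varepsilon)} .
$$

For $\varepsilon=1/T$, this is $T^{\Omega(\log\log T)}$.

**The idea of the proofs** comes from a gambler who bets on fair coins, and whose final wealth is multiplied by a random payoff. The payoff is driven by a random walk. If the steps of the walk are determined by the coins, the gambler can move wealth to the scenarios where the payoff is high. If they are independent of the coins, betting is useless.

In the first case many small bets suffice, so the wealth grows by at most a constant factor however long the walk is. Telling the two cases apart, on the other hand, requires detecting the effect of individual steps, and this gets harder as the walk gets longer. We nest this construction. Each level divides the gap in value by a constant and multiplies the sample complexity by a power of the length of the walk.

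## 3 Solving the betting problem: Prices and optimal stakes

Fix integers $L\ge1$ and $r\ge r_0$, and let $m=r^2$ and $n=Lm$. The constant $r_0>27$ is chosen so that, for all $r\ge r_0$, a simple random walk of $r^2$ steps ends at or above $r$ with probability at least $1/8$. It exists by the central limit theorem.

**Signals and keys.** Round $t\in[n]$ reveals a coin $\xi_t\in\{-1,+1\}$ and a label in $[M]$. All coins and labels are independent and uniform, and $(\mathcal F_t)$ is their filtration. The histories form a tree of depth $n$.

Let $\Omega=\{-1,+1\}^2\times[4r]$, and let $M$ be a multiple of $|\Omega|$. A *key* assigns a *seed* $(\sigma,\eta,U)\in\Omega$ to every node of the tree. It must be balanced: among the $M$ children of a node that share a given coin, all seeds occur equally often.

The key is a fixed part of the instance. Write $(\sigma_t,\eta_t,U_t)$ for the seed of the node reached at round $t$. For $t\ge1$, this seed is $\mathcal F_t$-measurable, uniform on $\Omega$, and independent of $(\mathcal F_{t-1},\xi_t)$.

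**Types and payoff.** A node of depth $(L-\ell)m$ has *level* $\ell$. For $\ell\ge1$, its *block* consists of the next $m$ rounds, and its *successors* are its descendants of level $\ell-1$. Define

$$
f(S)=\frac12+\frac{\max(-r,\min(S,r))}{4r}\in\Big[\frac14,\frac34\Big].
$$

**Definition 2.** The root has *type* $\theta\in\{0,1\}$. In a block starting at a node of type $i$, the increment of round $t$ is

$$
\sigma_{t-1}\xi_t\quad\text{if } i=1,
\qquad\qquad
\eta_t\quad\text{if } i=0 .
$$

Let $S$ be the sum of the $m$ increments of the block. The successor reached has type $\mathbf 1\{U\le4rf(S)\}$, where $U$ comes from its own seed. The *payoff* $Y$ is the type of the leaf reached at round $n$.

**Betting.** The gambler starts with wealth $s_0$. Before round $t$, the gambler chooses $\mathcal F_{t-1}$-measurable stakes $z_t^+,z_t^-\ge0$, and

$$
z_t^++z_t^-\le s_{t-1},\qquad s_t=2z_t^{\xi_t}. \tag{1}
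$$

The goal is to maximize $\mathbb E[s_nY]$. Set $v_0(i)=i$ and

$$
v_\ell(0)=\frac{v_{\ell-1}(0)+v_{\ell-1}(1)}2,
\qquad
v_\ell(1)=\frac{v_{\ell-1}(0)+3v_{\ell-1}(1)}4 .
$$

These numbers lie in $[0,1]$ and satisfy $v_\ell(1)-v_\ell(0)=4^{-\ell}$.

**Lemma 4.** *For every key and every $\theta$, the following hold.*

1. *There is an adapted process $y_t\in[0,1]$ with $y_0=v_L(\theta)$ and $y_n=Y$, such that*
$$
y_t^\pm\triangleq\mathbb E[y_t\mid\mathcal F_{t-1},\ \xi_t=\pm1]\ \le\ y_{t-1}. \tag{2}
$$
2. *Every strategy satisfies $\mathbb E[s_nY]\le s_0v_L(\theta)$.*
3. *Some strategy attains this bound, always stakes all its wealth, and satisfies $s_t\le8^Ls_0$ for all $t$.*

*Proof.* At a node of level $\ell$ and type $i$, set the price $y_t=v_\ell(i)$. We define the remaining prices and the strategy inside a block of level $\ell$, entered with wealth $s$.

**Case 1: The block has type 0.** Let $y_t$ be the conditional expectation, given $\mathcal F_t$, of the price at the end of the block. This agrees with $v_\ell(0)$ at the start, because $\mathbb Ef(S)=1/2$ by symmetry. Within the block, $y_t$ depends only on the seeds. Each new seed is independent of the new coin, so (2) holds with equality.

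The strategy splits its wealth evenly in each round, so the wealth stays equal to $s$. The expected product of wealth and price at the end of the block is $sv_\ell(0)$.

**Case 2: The block has type 1.** Keep $y_t=v_\ell(1)$ until the last round of the block. In that round, given the past and the coin, the successor has type 1 with probability $f(S)\le3/4$. Hence (2) holds.

The strategy follows the wealth process

$$
s_t=s\,\frac{\mathbb P(S\ge r\mid\mathcal F_t)}{\pi},
$$

where $\pi\ge1/8$ is the probability of $S\ge r$ at the start of the block. This process is a nonnegative martingale. Since $\sigma_{t-1}$ is known before round $t$, the value $s_t$ is determined by $\mathcal F_{t-1}$ and $\xi_t$. It is therefore realized by staking on each side half of the corresponding value of $s_t$, and the two stakes sum to $s_{t-1}$.

The wealth never exceeds $8s$. At the end of the block it vanishes unless $f(S)=3/4$, so the expected product of wealth and price is $sv_\ell(1)$.

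Concatenating the $L$ blocks proves parts 1 and 3. For an arbitrary strategy, (1) and (2) give

$$
\mathbb E[s_ty_t\mid\mathcal F_{t-1}]=z_t^+y_t^++z_t^-y_t^-\le s_{t-1}y_{t-1},
$$

which proves part 2. ∎

## 4 Hiding the root type: A simulation argument

We now give the algorithm the whole construction except for $\theta$ and the key, and let it query $Y$ at any leaves it likes. We first work in the *independent model*, where all seeds are independent and uniform. Balanced keys are restored at the end.

Let $P_i$ be the joint law of the types of the successors of a node of type $i$. Different blocks use disjoint seed coordinates. Hence, given the types $\tau(u)$ of all nodes $u$ of level $\ell$, the types of level $\ell-1$ have law

$$
\bigotimes_uP_{\tau(u)}. \tag{3}
$$

**Definition 3.** The laws $P_0$ and $P_1$ are *$(k_0,\gamma)$-close* if the following holds for every $k\le k_0$ and all distinct successors $w_1,\dots,w_k$. Given any values of the types of $w_1,\dots,w_{k-1}$, the two conditional probabilities that $w_k$ has type 1 differ by at most $\gamma$.

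All these conditioning events have positive probability, since $f\in[1/4,3/4]$.

**Lemma 5.** *The laws $P_0$ and $P_1$ are $(r^{1/3}/2,\ r^{-1/3})$-close.*

*Proof.* Fix $k$ distinct successors, and consider the union of the paths leading to them from the start of the block. Call a node of this subtree *branching* if it has at least two children in the subtree. There are at most $k-1$ branching nodes.

Consider the edges that leave non-branching nodes. Under $P_0$, their increments are independent uniform signs. The same is true under $P_1$: each increment is a fixed coin multiplied by the sign $\sigma$ of the upper endpoint, and these endpoints are distinct.

Let $S_j$ be the sum of all increments on the path to $w_j$, and let $S_j^\circ$ be the sum over the edges leaving non-branching nodes. Then $|S_j-S_j^\circ|\le k-1$, and the vector $(S_j^\circ)_{j\le k}$ has the same law under both types.

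Write $f_1=f$ and $f_0=1-f$. The probability that the $k$ successors have types $x\in\{0,1\}^k$ is

$$
P_i(x)=\mathbb E_i\prod_{j=1}^kf_{x_j}(S_j).
$$

Both $\log f_0$ and $\log f_1$ are $1/r$-Lipschitz. Replacing each $S_j$ by $S_j^\circ$ changes the product by a factor of at most $e^{k^2/r}$, and makes the expectation independent of $i$. Therefore

$$
\left|\log\frac{P_1(x)}{P_0(x)}\right|\le\frac{2k^2}r .
$$

Let $q_0,q_1\in(0,1]$ be the conditional probabilities in Definition 3. Applying the last bound with $k$ and with $k-1$ gives

$$
|q_1-q_0|\le|\log q_1-\log q_0|\le4k^2/r .
$$

This is at most $r^{-1/3}$ when $k\le r^{1/3}/2$. ∎

The next lemma shows that the costs of the levels multiply, even if the algorithm spreads its queries over many blocks. Its proof combines two known devices. Reading a hidden bit only when two conditional laws disagree comes from composition theorems in query complexity [GLSS19]. Controlling the first few samples by a change of measure, and paying separately for the event that more are drawn, is the truncation used in Simulator lower bounds for bandits [SJR17, AKG22].

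**Lemma 6.** *Suppose that $P_0$ and $P_1$ are $(k_0,\gamma)$-close, and let $\rho=\gamma+1/k_0$. In the independent model, the output laws under $\theta=0$ and $\theta=1$ of an algorithm making at most $N$ leaf queries are at total variation distance at most $N\rho^L$.*

*Proof.* Let $\mathcal A$ be a randomized algorithm that queries types of level $\ell-1$. We may assume that it never repeats a query. We build an algorithm $\mathcal A'$ that queries types of level $\ell$, remembers their values, and runs $\mathcal A$.

Suppose that $\mathcal A$ asks for the type of $w$, and that this is its $k$-th query to a successor of the node $u$. Let $q_i$ be the probability under $P_i$ that $w$ has type 1, given the $k-1$ previous answers below $u$. The algorithm $\mathcal A'$ draws a fresh uniform variable $V\in[0,1]$ and proceeds as follows.

- If $k\le k_0$ and $\mathbf 1\{V\le q_0\}=\mathbf 1\{V\le q_1\}$, it answers this common value.
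- Otherwise it queries $\tau(u)$, unless it already knows it, and answers $\mathbf 1\{V\le q_{\tau(u)}\}$.

In both cases the answer equals $\mathbf 1\{V\le q_{\tau(u)}\}$. For any fixed types at level $\ell$, the answers are thus sampled from (3) by the chain rule. Consequently, under each $\theta$, the simulated run of $\mathcal A$ has the same law as a real run.

We now count the queries of $\mathcal A'$. A query of $\mathcal A$ with $k\le k_0$ triggers one with conditional probability at most $\gamma$. The queries with $k>k_0$ trigger at most one per node $u$. The number of nodes concerned is at most $1/k_0$ times the number of queries of $\mathcal A$. In expectation, $\mathcal A'$ therefore makes at most $\rho$ times as many queries as $\mathcal A$.

After $L$ such steps, we obtain an algorithm with the original output law whose only possible query is $\theta$. It makes this query with probability at most $N\rho^L$. Run it under both values of $\theta$ with the same internal randomness. The two outputs agree unless the query is made. ∎

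**Proposition 7.** *Under the assumption of Lemma 6, suppose that $M\ge12n\rho^{-2L}$. If an algorithm makes at most $N$ leaf queries and returns $\theta$ with probability at least $2/3$, for every $\theta$ and every balanced key, then*

$$
N\ge\rho^{-L}/6 .
$$

*In particular, the construction of Definition 2 requires $N\ge\frac16\,(r^{1/3}/3)^L$.*

*Proof.* We may assume that $N\le\rho^{-L}$. Draw a balanced key as follows. The root seed is uniform. For each node and each coin, apply an independent uniform permutation of $[M]$ to the label, followed by a fixed balanced map $[M]\to\Omega$. Replacing the permutations by uniform random functions gives the independent model.

Expose these values only along the paths to the queried leaves. At most $nN$ values are exposed, and at most $N$ of them come from any one permutation. Coupling sampling with and without replacement, the runs in the two models agree except with probability $nN^2/M\le1/12$.

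With balanced keys, the probabilities of returning 1 under the two values of $\theta$ differ by at least $1/3$. Lemma 6 then gives $1/3\le N\rho^L+2/12$. The last claim follows from Lemma 5, for which $\rho=3r^{-1/3}$. ∎

## 5 Conclusion

We have shown that a controlled state of fixed dimension does not make stochastic programming from a simulator fully polynomial. Two variables, two resources or three controlled states already force a superpolynomial number of calls.

Two questions are not addressed here. We do not prove matching upper bounds, so the exact superpolynomial rate is not determined. Our construction also needs to hold stakes on both sides of a coin, so it does not apply to packing with a single resource.

## Appendix A. From planners to estimators

It is enough to prove the three theorems for estimators. Suppose that an $\varepsilon$-accurate planner makes at most $N$ calls. Run it independently on $k=\lceil3/\varepsilon^2\rceil$ simulated scenarios, revealed one stage at a time, and average the rewards.

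Each reward lies in $[0,2T]$, so its variance is at most $T^2$. Its mean lies in $[\mathrm{OPT}-\varepsilon T,\mathrm{OPT}]$. By Chebyshev's inequality, the average is a $2\varepsilon$-accurate estimator, and it uses at most $k(N+1)$ calls.

For $C$ large and $\varepsilon_0$ small, each of the three lower bounds at accuracy $2\varepsilon$ exceeds $(2k)^2$. The factor $k$ is therefore absorbed by decreasing $c$.

## Appendix B. Proof of Theorem 1

Let

$$
L=\Big\lfloor\log_{32}\frac1{5\varepsilon}\Big\rfloor,
\qquad
r=\Big\lfloor\sqrt{T/(2L)}\Big\rfloor,
\qquad
s_0=8^{-L}.
$$

Then $n=Lr^2\le T/2$, and $r\ge r_0$ if $C$ is large. Take $M$ as in Proposition 7.

The signal of round $t$ is revealed at stage $t+1$, and $z_t=(z_t^+,z_t^-)$. The constraints are

$$
\begin{aligned}
z_1^++z_1^-&\le s_0,\\
z_t^++z_t^-&\le2z_{t-1}^{\xi_{t-1}}&&\text{for }2\le t\le n+1,\\
z_t&\le z_{t-1}&&\text{for }t>n+1.
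\end{aligned}
$$

Each stage $t>n$ pays $Y(z_t^++z_t^-)$, and the earlier stages pay nothing. This program belongs to $\mathcal L_T$. The strategy in part 3 of Lemma 4 stays in $[0,1]^2$, so for every key

$$
\mathrm{OPT}=(T-n)\,8^{-L}\,v_L(\theta).
$$

The two possible values differ by at least $32^{-L}T/2>2\varepsilon T$. An $\varepsilon$-accurate estimator therefore identifies $\theta$ with probability at least $2/3$.

A simulator call can be answered by drawing the remaining signals and querying $Y$ at one leaf. Proposition 7 gives $N\ge\frac16(r^{1/3}/3)^L$.

Put $x=T/\log(1/\varepsilon)\ge C$. Then $r\ge\sqrt x/2$, so $r^{1/3}/3\ge x^{1/7}$ for $C$ large. Also $L\ge\frac14\log(1/\varepsilon)$ for $\varepsilon_0$ small. The theorem follows. ∎

## Appendix C. Proof of Theorem 2

A packing problem has no constraint that doubles or destroys a stake. We represent the stakes by deviations from a nominal sales plan, and we enforce the betting rules through rare early terminations. We work with integer consumptions and rewards in $[0,3]$, and rescale at the end.

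### C.1 The instance

Given $L$, $r$ and $n=Lr^2$, set

$$
p=\frac1{6n},\qquad\kappa=\frac p2,\qquad D=4^{L+1}n,\qquad W=8^LD+4n .
$$

The budgets are $B_2=(2n+1)W$ and $B_1=B_2+D+2n$.

Each of the $n$ rounds consists of five batches of $W$ identical requests. The reward of such a request equals its total consumption. Each batch has a *nominal decision*, given in the table below.

The nominal stocks $c_1,c_2$ start at $B_2$ and evolve according to the nominal decisions. Write the actual stocks as

$$
R_1=c_1+a,\qquad R_2=c_2-b .
$$

Initially $(a,b)=(D+2n,0)$. This pair changes only when the policy departs from a nominal decision.

| Batch | Consumption | Nominal decision | Effect of one departure on $(a,b)$ | Event after the batch |
|---|---|---|---|---|
| 1. Split | $(1,1)$ | reject | $(-1,+1)$ | The signal of round $t$ is revealed |
| 2. Drop $a$ | $(1,0)$ | reject | $(-1,0)$ | None |
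| 3. Drop $b$ | $(0,1)$ | accept | $(0,-1)$ | Check resource 2 if $\xi_t=+1$, and resource 1 otherwise |
| 4. Transfer | $(1,1)$ | reject | $(-1,+1)$ | Check resource 1 |
| 5. Double | $(2,1)$ | accept | $(+2,-1)$ | Check resource 2 |

Both nominal stocks fall by $2W$ per round. They are therefore always at least $W$, and both equal $W$ after round $n$.

At a *check of resource $i$*, the rounds terminate with probability $p$, independently of everything else. In that case the remaining requests are $c_i$ unit requests for resource $i$, paying 2 each, and $B_1$ unit requests for the other resource, paying 1 each.

If none of the $3n$ checks terminates the rounds, the remaining requests are $B_1$ unit requests for resource 1, paying $1+\kappa Y$ each, and $B_1$ unit requests for resource 2, paying $1-\kappa Y$ each.

Before this final sale, the policy has earned $B_1+B_2-R_1-R_2$. During the sale it is optimal to accept everything that fits, and we may assume that the policy does so. Since

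$$
2\min(R_i,c_i)=R_i+c_i-|R_i-c_i|,
$$

the total reward is $B_1+B_2+c_i+G$ after a termination on resource $i$, and $B_1+B_2+G$ otherwise, where

$$
G=\begin{cases}
-|a| & \text{after a termination on resource 1},\\
-|b| & \text{after a termination on resource 2},\\
\kappa Y(a+b) & \text{if there is no termination}.
\end{cases}
$$

The expected reward is thus $K+\mathbb EG$, where $K$ does not depend on the policy, the key or $\theta$. Let $\chi=(1-p)^{3n}\ge1/2$ be the probability of no termination.

### C.2 Value of the instance

**Lemma 8.** *Every fractional policy satisfies $\mathbb EG\le\kappa\chi(D+2n)v_L(\theta)$.*

*Proof.* Define the potential

$$
\Phi=\kappa(1-p)^j(\alpha a+\beta b),
$$

where $j$ is the number of checks still to come. After a termination, set $\Phi=G$. With $y_t$ and $y_t^\pm$ from Lemma 4, the prices $(\alpha,\beta)$ in round $t$ are as follows.

| Period | $(\alpha,\beta)$ |
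|---|---|
| Batch 1 | $(y_{t-1},\ y_{t-1})$ |
| Batches 2 and 3, if $\xi_t=+1$ | $(2y_t,\ 2(y_{t-1}-y_t^-))$ |
| Batches 2 and 3, if $\xi_t=-1$ | $(2(y_{t-1}-y_t^+),\ 2y_t)$ |
| Batch 4 | $(2y_t,\ 2y_t)$ |
| Batch 5 | $(y_t,\ 2y_t)$ |
| After the third check | $(y_t,\ y_t)$ |

By (2), all prices lie in $[0,2]$. We verify that $\Phi$ is a supermartingale.

*Decisions.* In every batch, the inner product of the prices with the effect of a departure is at most zero. No decision increases $\Phi$.

*Signals.* When the signal of round $t$ is revealed, $(a,b)$ does not change. The conditional mean of the new $\alpha$ is

$$
\tfrac12\cdot2y_t^++\tfrac12\cdot2(y_{t-1}-y_t^+)=y_{t-1},
$$

and the same computation applies to $\beta$.

*Checks.* At a check of resource 1, only the first price changes, say from $\alpha$ to $\alpha'$. If $j$ is counted just before the check, the expected change of $\Phi$ is

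$$
\kappa(1-p)^j(\alpha'-\alpha)a-p|a|\ \le\ (2\kappa-p)|a|=0 .
$$

At a check of resource 2, only the second price changes, and the argument is identical.

Initially $\Phi=\kappa\chi(D+2n)v_L(\theta)$, and at the end $\Phi=G$. ∎

**Lemma 9.** *Some accept/reject policy satisfies $\mathbb EG\ge\kappa\chi Dv_L(\theta)$.*

*Proof.* Let $s_t$ and $z_t^\pm$ be the strategy in part 3 of Lemma 4, with $s_0=1$. We maintain the following invariant at the end of round $t$:

$$
b=0,\qquad a=Ds_t+e_t\ \text{ is an integer},\qquad|e_t-2n|\le2t .
$$

It holds for $t=0$. It implies $0\le e_t\le4n$, and hence $0\le a\le W$.

In batch 1 of round $t$, make departures until $a=\lfloor Dz_t^++e_{t-1}/2\rfloor$. Then $a$ and $b$ are nonnegative integers, within 1 of $Dz_t^++e_{t-1}/2$ and $Dz_t^-+e_{t-1}/2$ respectively.

In batches 2 and 3, reduce $b$ to zero if $\xi_t=+1$, and reduce $a$ to zero otherwise. In batch 4, transfer all of $a$ to $b$. In batch 5, convert all of $b$.

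The round ends with $b=0$ and with $a$ equal to twice the winning coordinate. Thus $|e_t-e_{t-1}|\le2$, which restores the invariant.

Both coordinates stay in $[0,W]$ throughout. Each batch therefore contains enough requests, and the stocks remain nonnegative because $c_1,c_2\ge W$. At every check the relevant coordinate is zero, so $G=0$ after a termination. Otherwise $G\ge\kappa DYs_n$. Terminations are independent of the signals, and $\mathbb E[s_nY]=v_L(\theta)$. ∎

### C.3 Choice of the parameters

By Lemmas 8 and 9, for any keys, the optimal value under $\theta=1$ exceeds the optimal value under $\theta=0$ by at least

$$
\kappa\chi\big(D4^{-L}-2n\big)\ \ge\ \frac1{12n}\cdot\frac12\cdot2n=\frac1{12}.
$$

This holds for both integral and fractional decisions. The number of requests is at most

$$
5nW+2B_1\le13nW\le T_0\triangleq65\,n^2\,32^L .
$$

Choose

$$
L=\Big\lfloor\frac1{11}\log_2\frac1{10^4\varepsilon}\Big\rfloor,\qquad r=2^L,
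$$

and take $M$ as in Proposition 7. For $\varepsilon_0$ small, we have $r\ge r_0$. Since $n=L4^L\le8^L$,

$$
T_0\le65\cdot2^{11L}<\frac1{144\,\varepsilon}\le T .
$$

Let $k=\lfloor T/T_0\rfloor\ge T/(2T_0)$. Repeat every request $k$ times, with no new signal between the copies, and multiply the budgets by $k$. The bounds on the optimal value are multiplied by $k$. Indeed, the policy of Lemma 9 can be repeated, and averaging any policy over the copies gives a fractional policy for the original instance.

Pad the sequence to length $T$ with empty requests. Divide the rewards by 3, and divide the consumptions and budgets by 2. The resulting instances belong to $\mathcal P_T$, and their gap in value is at least $T/(72T_0)>2\varepsilon T$.

An $\varepsilon$-accurate estimator thus identifies $\theta$ with probability at least $2/3$. A simulator call needs at most one query to $Y$, since everything else has a known law. Proposition 7 gives

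$$
N\ \ge\ \tfrac16\big(2^{L/3}/3\big)^L\ \ge\ \exp\big(c\log^2(1/\varepsilon)\big). \qquad∎
$$

## Appendix D. Proof of Theorem 3

We modify the blocks so that a single bet in each of them is enough. The block length $m$ is now an arbitrary large integer, and $n=Lm$.

Seeds have the form $(\sigma,\eta,U,J)\in\{-1,+1\}^2\times[4]\times[m]$. The coordinate $J$ at the first node of a block selects one round of that block. Let $S\in\{-1,+1\}$ be the increment of that round, as in Definition 2. The successor has type $\mathbf 1\{U\le2+S\}$, so it has type 1 with probability $1/2+S/4$.

Parts 1 and 2 of Lemma 4 hold with the same proofs. Different blocks still use disjoint seed coordinates, so (3), Lemma 6 and the first claim of Proposition 7 also apply.

**Closeness of the block laws.** Fix $k$ successors. Their subtree has at most $k-1$ branching nodes. Except with probability $k/m$, none of them lies at the start of the selected round. For each such value of $J$, the relevant increments are independent uniform signs under both types. Hence, for all $x\in\{0,1\}^k$,

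$$
|P_1(x)-P_0(x)|\le k/m .
$$

Both probabilities are at least $4^{-k}$, so

$$
\left|\log\frac{P_1(x)}{P_0(x)}\right|\le\frac{k4^k}m\le\frac{8^k}m .
$$

As in Lemma 5, the conditional probabilities differ by at most $2\cdot8^k/m$. The laws are therefore $(\frac16\log_2m,\ 2/\sqrt m)$-close, and $\rho\le7/\log_2m$ for large $m$.

**The control problem.** The states are *ready*, *won* and *lost*, and the initial state is ready. In the ready state, the player may pass or call one side of the next coin. A correct call leads to won, and an incorrect call leads to lost. Actions have no effect in the other two states.

At the end of each block, won becomes ready, and the other two states become lost. After round $n$ the state is frozen. Each of the remaining $T-n$ stages pays $Y$ in the ready state, and nothing otherwise.

During the $j$-th block, assign wealth $2^{j-1}$ to ready, $2^j$ to won and $0$ to lost. Every policy then defines a betting strategy (1) with $s_0=1$. Its final wealth is $2^L$ if it ends in the ready state, and $0$ otherwise. By part 2 of Lemma 4, its value is at most $(T-n)2^{-L}v_L(\theta)$.

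This value is attained by calling $\sigma_{t-1}$ in the selected round $t$ of each block. The call succeeds with probability $1/2$. Given success, the successor has type 1 with probability $3/4$ in a block of type 1, and with probability $1/2$ in a block of type 0. The recursion defining $v_\ell$ gives

$$
\mathrm{OPT}=(T-n)\,2^{-L}\,v_L(\theta).
$$

**Choice of the parameters.** Take $L=\lfloor\log_8(1/(5\varepsilon))\rfloor$ and $m=\lfloor T/(2L)\rfloor$, with $M$ as in Proposition 7. The two values differ by at least $8^{-L}T/2>2\varepsilon T$, and a simulator call costs one leaf query. Hence

$$
N\ge\frac16\left(\frac{\log_2m}7\right)^L .
$$

With $x=T/\log(1/\varepsilon)\ge C$, we have $m\ge x-1$. For $C$ large, this gives $(\log_2m)/7\ge\sqrt{\log x}$. Since $L\ge\frac13\log(1/\varepsilon)$ for $\varepsilon_0$ small, the theorem follows. ∎
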